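# A Trichotomy for the Sample Complexity of Advice-Guided Reinforcement Learning in a Fixed Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that faces an unknown reward machine can be given *advice*: DFAs that accept every label sequence that might be rewarded. Learning with such advice is known to converge in the limit. We determine how many episodes it takes. Fix any finite labeled MDP, known to the learner, and any finite set of advice DFAs. Consider tasks with at most $n$ machine states, horizon at most $n$, and nonnegative rewards of total at most 1. We prove that the worst-case number of episodes needed for an $\varepsilon$-optimal policy behaves in exactly one of three ways. For small fixed $\varepsilon$, it grows polynomially in $n$ with a degree bounded independently of $\varepsilon$, polynomially with degree $\Theta(\log(1/\varepsilon))$, or as $2^{\Theta(n)}$. The lower bound in the middle case holds for infinitely many $n$. The exponential case can be recognized in time polynomial in the product of the MDP and the advice. Telling the other two apart is undecidable in general, but is a graph test when the labels determine the state.

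## 1 Introduction

Reward machines describe tasks whose rewards depend on the history of an episode (Icarte et al. 2018). When the machine is unknown, the agent has to find rewarded behavior before it can learn anything about the task. Neider et al. (2021) let a user shorten this search with advice DFAs, which separate the label sequences that may earn a reward from those that cannot. They prove convergence in the limit and observe that some advice speeds up learning considerably.

Convergence in the limit also holds without advice, so it cannot tell useful advice from useless advice. In this paper, we ask which advice makes learning efficient in a given environment.

The answer depends on how much control over the labels the agent retains while it keeps a reward possible. The agent can *steer* if it can change the distribution of labels indefinitely at no risk. It can *signal* if, at a bounded risk each time, it can repeatedly produce label patterns that rarely occur by themselves.

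Our main result is that these two abilities determine the growth of the sample complexity. The environment and advice are arbitrary but fixed, $n$ bounds the machine size and the horizon, rewards are nonnegative with total at most 1, and $\varepsilon$ is small and fixed.

| Type | The agent can | Episodes needed |
|---|---|---|
| I | neither steer nor signal | at most $f(\varepsilon)\,n^{O(1)}$ |
| II | signal, but not steer | $n^{\Theta(\log(1/\varepsilon))}$ (lower bound for infinitely many $n$) |
| III | steer | $2^{\Theta(n)}$ |

One algorithm attains all three upper bounds. We count episodes and make no claim about its running time.

The main difficulty is that the agent sees the state of the environment, whereas the reward machine sees only labels and has little memory. Our upper bounds concern all statistical tests on labels, but a lower bound needs a test that a small machine can perform. Lemma 6 closes this gap. Section 5 then shows that hidden states make the boundary between types I and II undecidable.

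**Related work** Several algorithms learn a reward machine together with a policy and have guarantees in the limit (Gaon and Brafman 2020; Xu et al. 2020; Neider et al. 2021; Krug and Neider 2026). Regret bounds are available when the machine's state is known to the agent (Bourel et al. 2023; Lin and Zhang 2024). For unknown automata, the bounds for regular decision processes depend on reachability or coverage, and on distinguishability, of the hidden automaton (Ronca and De Giacomo 2021; Cipollone et al. 2023; Deb et al. 2024). Our conditions involve only the environment and the advice, and they are both necessary and sufficient.

We borrow several ideas. Combination locks go back to Moore (1956), and our inference step is Occam's razor (Blumer et al. 1987). Our envelopes are approximate versions of Shtarkov's (1987) sum and of coverability (Xie et al. 2023). Encoding a message in the timing of costly symbols comes from capacity per unit cost (Verdú 1990). The dynamic program in Lemma 6 resembles those for feedback capacity (Yang, Kavčić, and Tatikonda 2005). The undecidability proof adapts the repetition argument of Chistikov et al. (2020) for the big-O problem.

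## 2 Preliminaries

**Decision processes** We let each transition emit a label.

**Definition 1.** A *labeled MDP* $\mathcal M=(S,s_I,A,\Sigma,p)$ has finite sets of states, actions and labels, an initial state $s_I$, and probabilities $p(\ell,s'\mid s,a)$ of emitting $\ell$ and moving to $s'$.

A labeling function on transitions is a special case. Conversely, we obtain one by storing the last label in the state. Policies may randomize and may use the whole trajectory.

Our running example has one state. The action *wait* emits $a$. The action *try* emits $b$ or $c$, each with probability $1/2$.

**Reward machines and advice** A *reward machine* $\mathsf A$ is a deterministic Mealy machine that reads labels and outputs rewards. *Advice* is a finite set $D$ of DFAs over $\Sigma$. A label sequence is *promising* if all of them accept it. Following Neider et al. (2021), $\mathsf A$ is *compatible* with $D$ if it outputs a positive reward only when the sequence read so far is promising.

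**Definition 2.** A *task of size $n$* consists of a horizon $H\le n$ and a compatible machine with at most $n$ states. Its rewards are nonnegative and sum to at most 1 on every label sequence of length $H$. The *value* of a policy is its expected total reward in $H$ steps.

**Definition 3.** A *learner* knows $\mathcal M,D,n,H$ and $\varepsilon$. It runs episodes of length $H$, observes their trajectories and rewards, and outputs a policy. $N(n,\varepsilon)$ is the least number of episodes with which some learner, on every task of size $n$, outputs an $\varepsilon$-optimal policy with probability at least $2/3$.

Note that $N$ is nondecreasing in $n$. Throughout, $n\ge2$ and $\varepsilon\le1/2$, and constants may depend on $\mathcal M$ and $D$.

## 3 The Control That Advice Leaves

Let $\mathcal G$ be the reachable part of the product of $\mathcal M$ with all advice DFAs. Let $g$ be its number of states, and let $p_*\in(0,1/2]$ be a lower bound on its nonzero transition probabilities.

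A state is *live* if a nonempty path leads from it to a state in which all DFAs accept. No reward is possible from any other state. A *component* is a strongly connected component of the graph of live states.

An *end component* is a set of states, each with a nonempty set of actions, that is closed and strongly connected under these actions (de Alfaro 1997). The maximal ones are disjoint. We write *MEC* for a maximal end component of live states. A move from a live state is *internal* if its state and action belong to a MEC, and *risky* otherwise.

**Lemma 1.** *From any state and under any policy, the probability of at least $j(g+1)$ risky moves is at most $(1-p_*^g)^j$.*

*Proof.* Call each MEC, and each live state outside the MECs, a node. Give the non-live states rank 0. Repeatedly give the next rank to an unranked node all of whose risky actions have a ranked successor.

Every node gets a rank. Otherwise, choose in each unranked node a risky action whose successors are all unranked. A bottom strongly connected component of the resulting graph on nodes, together with its internal actions, is an end component containing a risky action. This is impossible.

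Internal moves preserve the rank, and a risky move lowers it with probability at least $p_*$. By induction, from rank $r\le g$ there are at most $r$ further risky moves with probability at least $p_*^r$. Apply this again after every $g+1$ risky moves. ∎

**Definition 4.** A MEC is *steerable* if two policies that start in the same state of it and make only internal moves generate different distributions of label sequences.

Suppose that no MEC is steerable. For a state $y$ of a MEC, let $Q_y(w)$ be the probability that internal moves from $y$ emit a sequence beginning with $w$. This does not depend on the policy.

In each component $C$ that contains a MEC, fix one such MEC $E_C$ and put $Q_C=\sum_{y\in E_C}Q_y$. For $x\in C$, let $P_x^\pi(w)$ be the probability that $\pi$, started in $x$, stays in $C$ for $|w|$ steps and emits $w$. We extend these functions to sets of words by summation.

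**Definition 5.** For a component $C$ that contains a MEC, let
$$\operatorname{sig}_C(h,K)=\max_{x,\pi,W}\big[P_x^\pi(W)-K\,Q_C(W)\big],$$
where $x\in C$ and $W\subseteq\Sigma^{\le h}$ is prefix-free. We say that $C$ *can signal* if $\limsup_{h\to\infty}\operatorname{sig}_C(h,h^\delta)>0$ for some $\delta>0$.

Thus a signal is an event that the agent can cause with constant probability and that otherwise has polynomially small probability.

**Definition 6.** The pair $(\mathcal M,D)$ has *type III* if some MEC is steerable. Otherwise, it has *type II* if some component can signal, and *type I* if none can.

Theorem 1 will imply that the choice of $E_C$ does not affect the type.

Without advice, the running example has type III. Under the advice "never $c$", the action *try* becomes risky and the label $b$ is a signal, so the type is II.

## 4 The Number of Episodes

The *cut* of a label sequence is its longest promising prefix, or the empty word if there is none. The total reward of a task depends only on the cut. Let $P_\pi$ be the distribution of the cut of an episode under $\pi$.

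An *envelope with error $\eta$* is a measure $\mu$ on words such that $P_\pi(X)\le\mu(X)+\eta$ for all policies $\pi$ and sets $X$. We write $|\mu|$ for its total mass.

Like the algorithm of Neider et al. (2021), Algorithm 1 infers a consistent and compatible machine. It differs in how it explores.

**Algorithm 1: Cover, then infer**

1. Set $\eta=\varepsilon/8$, $\Pi=\emptyset$ and $F\equiv0$.
2. While some $\pi$ has $\sum_w(P_\pi(w)-F(w))^+>2\eta$, add $\pi$ to $\Pi$ and set $F\leftarrow\max(F,P_\pi)$.
3. Let $\mathcal H$ contain the machines of all tasks of size $n$ and horizon $H$ whose rewards are multiples of $\eta/n$ in $[0,1]$.
4. Run each $\pi\in\Pi$ for $T=\lceil\eta^{-1}\ln(3|\mathcal H|)\rceil$ episodes. Round the observed rewards down to multiples of $\eta/n$.
5. Choose a machine in $\mathcal H$ that is consistent with the rounded traces, and return an optimal policy for it.

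**Lemma 2.** *If an envelope $\mu$ with error $\varepsilon/8$ exists, Algorithm 1 uses $O(|\mu|\,n\,\varepsilon^{-2}\log(n/\varepsilon))$ episodes. Its output is $\varepsilon$-optimal with probability at least $2/3$.*

*Proof.* Pointwise,
$$(P_\pi-F)^+\le\big(\min(P_\pi,\mu)-\min(F,\mu)\big)^++(P_\pi-\mu)^+.$$
The last term sums to at most $\eta$. Hence each iteration of Step 2 increases $\sum_w\min(F(w),\mu(w))$ by more than $\eta$, and $|\Pi|\le|\mu|/\eta$. Since $\log|\mathcal H|=O(n\log(n/\varepsilon))$, the episode bound follows.

After Step 2, all $\pi$ and $X$ satisfy
$$P_\pi(X)\le\sum_{\pi'\in\Pi}P_{\pi'}(X)+2\eta.\tag{1}$$

Rounding the true machine gives some $\mathsf A'\in\mathcal H$ and changes all values by at most $\eta$. For $\mathsf B\in\mathcal H$, let $X$ be the set of cuts on which $\mathsf B$ and $\mathsf A'$ have different total rewards. Then $\mathsf B$ is consistent with probability at most $\exp(-T\sum_{\pi'\in\Pi}P_{\pi'}(X))$. So, with probability at least $2/3$, this sum is at most $\eta$ for every consistent $\mathsf B$. By (1), the chosen machine then predicts the true value of every policy within $4\eta=\varepsilon/2$. ∎

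### Constructing Envelopes

**Lemma 3.** *Suppose that no MEC is steerable, and let $H\le n$.*

*(a) For every $\eta\le1/2$, there is an envelope with error $\eta$ and mass $n^{O(\log(1/\eta))}$.*

*(b) There is an envelope with mass $n^{O(1)}$ and error $O(n^{-c}+\max_C\operatorname{sig}_C(n,n))$, for a constant $c>0$.*

*Proof.* In both parts, we define a record of the episode that determines its cut. Outside a bad event, we bound the probability of each record independently of the policy. Adding up these bounds for each cut gives an envelope whose error is the largest probability of the bad event.

(a) By Lemma 1, there is a $k=O(\log(1/\eta))$ such that more than $k$ risky moves occur with probability at most $\eta$. This is the bad event.

The *skeleton* of an episode lists the time, label and target state of each risky move. At most $(1+n|\Sigma|g)^k$ skeletons have at most $k$ moves. A skeleton fixes the starting state $y_i$ and the length of each stretch of internal moves. The record consists of the skeleton and the words $w_i$ emitted on these stretches.

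Given any history up to the start of stretch $i$, the probability of emitting $w_i$ by internal moves is at most $Q_{y_i}(w_i)$. To see this, compare with the policy that replaces every risky action by an internal one. A record therefore has probability at most $\prod_iQ_{y_i}(w_i)$, where empty stretches contribute 1. For each skeleton, these products sum to at most 1.

(b) Define a measure $\mu_C$ on $\Sigma^{\le n}$ for each component. If $C$ contains a MEC, let $\mu_C=2nQ_C$. Otherwise, let $\mu_C$ be the counting measure on words of length at most $\log n$. Both have mass $n^{O(1)}$.

Condition on the full history at the moment the episode enters $C$, say at $x$, and let $\pi$ be the continuation policy. Let $\nu$ be the distribution of the word emitted inside $C$ until the episode ends or leaves $C$, excluding the leaving move. Call the visit *bad* if its word $w$ has $\nu(w)>\mu_C(w)$.

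If $C$ has no MEC, all its moves are risky. A bad visit then has probability $O(n^{-c})$ by Lemma 1.

Otherwise, let $W$ consist of the prefix-minimal words $w\in\Sigma^{\le n}$ with $P_x^\pi(w)>2nQ_C(w)$. Since $\nu\le P_x^\pi$, the word of a bad visit has a prefix in $W$. So a bad visit has probability at most
$$P_x^\pi(W)\le2\big[P_x^\pi(W)-nQ_C(W)\big]\le2\operatorname{sig}_C(n,n).$$

An episode visits at most $g$ components, and the bad event is that some visit is bad. The record lists the visited components $C_i$, their words $w_i$, and the labels of the leaving moves. By successive conditioning, a given record occurs without a bad visit with probability at most $\prod_i\mu_{C_i}(w_i)$. These products sum to $n^{O(1)}$. ∎

### Hiding a Reward

Our lower bounds use *locks*. A lock tests the labels for a secret pattern and *opens* if the test succeeds. It then pays 1 at the next promising prefix, and it pays nothing else. A lock is compatible with $D$, and tracking $D$ multiplies its size by a constant. An agent that opens it in a live state can collect the reward within $g$ steps with probability at least $p_*^g$.

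**Lemma 4.** *Consider a finite family of tasks of size $n$ with a common horizon, each of optimal value at least $2\varepsilon$. If every label sequence is rewarded by at most a fraction $\xi$ of them, then $N(n,\varepsilon)\ge\frac2{3\xi}-\frac1\varepsilon$.*

*Proof.* Draw a task uniformly. Couple the learner's run on it with a run in which all rewards are zero. With $N$ episodes, the runs differ with probability at most $N\xi$. The output of the zero run is independent of the task, so its expected value is at most $\xi$. Its value is thus at least $\varepsilon$ with probability at most $\xi/\varepsilon$. Hence $2/3\le N\xi+\xi/\varepsilon$. ∎

**Lemma 5.** *If a MEC $E$ is steerable, then $N(n,\varepsilon)\ge2^{\Omega(n)}$ for each $\varepsilon\le p_*^{2g}/4$ and all large $n$.*

*Proof.* We first show that the agent can send a bit. The uniform choice of internal actions defines an irreducible Markov chain on $E$. Let $d$ be its period. Every internal move advances the cyclic class by one.

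There are a state $s\in E$, internal policies $\sigma_0,\sigma_1$, and a word $u$ that is more likely from $s$ under $\sigma_1$ than under $\sigma_0$. Extending $u$, we may assume that $d$ divides $|u|$. Let $E_0$ be the cyclic class of $s$.

A *trial* for the bit $b$ starts in $E_0$ and makes $T_0$ uniform internal moves, where $d$ divides $T_0$. It then makes $|u|$ more moves, using $\sigma_b$ if it is in $s$ and uniform internal moves otherwise. It succeeds if these moves emit $u$. It always ends in $E_0$.

As $T_0\to\infty$, the state after $T_0$ moves converges to a distribution that is positive at $s$ and independent of the start. So the success probability tends to a limit $\theta_b$, with $\theta_1>\theta_0$. Fix a large $T_0$. Form a *block* from a large constant number of trials, and decode it by comparing the fraction of successes with $(\theta_0+\theta_1)/2$. By Azuma's inequality, the decoded bit is wrong with probability at most $1/10$, from any start in $E_0$. Let $B$ be the length of a block.

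Let $t_0<g$ be the length of a shortest path to $s$, and let $m$ be a large multiple of 4. The lock with secret $z\in\{0,1\}^m$ skips $t_0$ labels and then decodes blocks. It waits for the bit $z_1$, then for $z_2$, and so on, and opens after $z_m$. It has $O(m)$ states. Set $H=t_0+\frac54mB+g$.

An agent that knows $z$ goes to $s$ and then always sends the awaited bit. By Markov's inequality, at most $m/4$ of $5m/4$ blocks are decoded wrongly with probability at least $1/2$. So the optimal value is at least $p_*^{2g}/2$.

Now fix a label sequence. It contains at most $4m/3$ blocks. If it opens the lock $z$, then at most $m/3$ indices $i$ are missed at their first attempt. The set of these indices determines $z$, bit by bit. Thus
$$\xi\le2^{-m}\sum_{j\le m/3}\binom mj\le e^{-m/18}.$$
Apply Lemma 4 with $m=\Theta(n)$. ∎

### Detecting Signals with Small Automata

The set $W$ in Definition 5 is arbitrary and might need an exponentially large DFA. We now replace the policy and the test together.

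**Lemma 6.** *Suppose that no MEC is steerable, $h\ge2$, and $\operatorname{sig}_C(h,K)\ge\theta>0$. Then there are a state $x\in C$, a policy $\pi$, and a prefix-free $W\subseteq\Sigma^{\le h}$ such that*
$$P_x^\pi(W)\ge\theta/3,\qquad Q_C(W)\le9/K,$$
*and a DFA with $h^{O(1)}$ states recognizes $W$.*

*Proof.* A *rule* $r$ assigns a distribution over actions to each state of $C$. Let $M^r_\ell$ be the $C\times C$ matrix of probabilities of moving under $r$ while emitting $\ell$. Let $U_\ell$ be the corresponding $E_C\times E_C$ matrix for uniform internal moves. Then $Q_C(w)=\|\mathbf 1U_w\|$, where $U_w$ is the product along $w$ and $\|\cdot\|$ is the sum of entries.

For nonnegative row vectors $\alpha,\beta$, define
$$\Phi_0(\alpha,\beta)=(\|\alpha\|-\|\beta\|)^+,$$
$$\Phi_{t+1}(\alpha,\beta)=\max\Big\{\Phi_0(\alpha,\beta),\ \max_r\sum_\ell\Phi_t(\alpha M^r_\ell,\beta U_\ell)\Big\}.\tag{2}$$

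Take a state $x$, a policy and a set that attain $\operatorname{sig}_C(h,K)$. Let $\alpha_w(y)$ be the probability that this policy stays in $C$, emits $w$ and arrives at $y$. Let $r_w(y)$ be the conditional distribution of its next action on that event. Then $\alpha_{w\ell}=\alpha_wM^{r_w}_\ell$. Backward induction over the tree of words gives
$$\Phi_h(e_x,K\mathbf 1)\ge\theta,$$
where $e_x$ is the unit vector at $x$.

By induction, $\Phi_t$ is convex and nondecreasing in $\alpha$, nonincreasing in $\beta$, and positively homogeneous in $(\alpha,\beta)$. By convexity, deterministic rules attain the maximum in (2).

Put $\lambda=1+1/h$. Define $\Psi_t$ by the same recursion, using only deterministic rules and rounding in every step. Nonzero entries of $\alpha M^r_\ell$ are rounded down to integer powers of $\lambda$, and those of $\beta U_\ell$ are rounded up. Monotonicity and induction give
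$$\Psi_t(\alpha,\beta)\ge\Phi_t(\lambda^{-t}\alpha,\lambda^t\beta).$$
Since $\lambda^h\le3$,
$$\Psi_h\big(e_x,\tfrac K9\mathbf 1\big)\ge\Phi_h\big(\tfrac13e_x,\tfrac K3\mathbf 1\big)\ge\theta/3.$$

The DFA follows the maximizing choices of the rounded recursion. Its states are triples $(t,\alpha,\beta)$, starting from $(h,e_x,\frac K9\mathbf 1)$. It stops when $\Psi_t(\alpha,\beta)=\Phi_0(\alpha,\beta)$, accepts there if this number is positive, and rejects all extensions. Its language $W$ is prefix-free.

The rules are deterministic, so nonzero entries of $\alpha$ lie in $[p_*^h/3,\,1]$. Nonzero entries of $9\beta/K$ lie in $[(p_*/|A|)^h,\,3g]$. Each of the at most $2g$ entries therefore takes $O(h^2)$ values, and the DFA has $h^{O(1)}$ states.

Let $\pi$ apply the maximizing rule of the current DFA state. Along every word, the stored $\alpha$ is at most the true vector for $\pi$, and the stored $\beta$ is at least $\frac K9\mathbf 1U_w$. Hence
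$$P_x^\pi(W)-\tfrac K9Q_C(W)\ge\Psi_h\big(e_x,\tfrac K9\mathbf 1\big)\ge\theta/3.$$
Both claims follow, because $P_x^\pi(W)\le1$. ∎

**Lemma 7.** *In type II, there is a $c'>0$ such that for each sufficiently small $\varepsilon$, we have $N(n,\varepsilon)\ge n^{c'\log(1/\varepsilon)}$ for infinitely many $n$.*

*Proof.* Fix $C$ and $\delta,\theta>0$ with $\operatorname{sig}_C(h,h^\delta)\ge\theta$ for infinitely many $h$. For such an $h$, put $K=h^\delta$ and take $x,\pi,W$ from Lemma 6.

A *slot* consists of $h+2g$ steps. It *rings* if a word of $W$ begins at one of its first $g$ positions. A product of $g$ copies of the DFA, with a step counter, checks this. In a slot that starts in $E_C$, the agent has two options.

- It can make only internal moves. The slot then rings with probability at most $9g/K$.
- It can go to $x$, run $\pi$ until a word of $W$ appears, return to $E_C$, and make internal moves. With probability at least $\kappa=p_*^{2g}\theta/3$, the slot rings and ends in $E_C$.

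Let $k$ be the largest integer with $p_*^{2g}\kappa^k\ge4\varepsilon$. For small $\varepsilon$, we have $k=\Theta(\log(1/\varepsilon))$. Put $m=\lfloor K/(18gk)\rfloor$.

The lock with secret $z\in\{1,\dots,m\}^k$ skips $g$ labels and reads $k$ groups of $m$ slots. It opens if, in each group $i$, exactly slot $z_i$ rings. The horizon allows $g$ further steps. This task has size $n=h^{c_1}$, for an integer $c_1$ independent of $\varepsilon$.

An agent that knows $z$ uses the first $g$ steps to enter $E_C$. It takes the second option in the $k$ chosen slots and the first option elsewhere. Its value is at least
$$p_*^{2g}\,\kappa^k\,(1-9g/K)^{km}\ge2\varepsilon.$$

No label sequence opens two of these locks, so $\xi=m^{-k}$. For fixed $\varepsilon$ and large $h$, Lemma 4 gives $N(n,\varepsilon)\ge h^{\delta k/2}=n^{\delta k/(2c_1)}$. ∎

### The Trichotomy

**Theorem 1.** *For every labeled MDP $\mathcal M$ and finite set $D$ of advice DFAs, there are $c,c',\varepsilon_0>0$ such that the sample complexity of Definition 3 satisfies the following.*

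1. *In type I, $N(n,\varepsilon)\le f(\varepsilon)\,n^c$ for some function $f$.*
2. *In type II, $N(n,\varepsilon)\le n^{c\log(1/\varepsilon)}$. For each $\varepsilon\le\varepsilon_0$, also $N(n,\varepsilon)\ge n^{c'\log(1/\varepsilon)}$ for infinitely many $n$.*
3. *In type III, $2^{c'n}\le N(n,\varepsilon)\le2^{cn}$ for each $\varepsilon\le\varepsilon_0$ and all sufficiently large $n$.*

*Proof.* The lower bounds are Lemmas 5 and 7. For the upper bounds, we apply Lemma 2.

In type III, use the counting measure on $\Sigma^{\le n}$. In type II, use Lemma 3(a). In type I, $\operatorname{sig}_C(n,n)\to0$ for every $C$. The error in Lemma 3(b) is thus at most $\varepsilon/8$ for all $n\ge n_0(\varepsilon)$. Monotonicity of $N$ covers smaller $n$. ∎

Call a trajectory of $\mathcal M$ *viable* if it has a proper extension with a promising label sequence.

**Corollary 1.** *Two sets of advice with the same viable trajectories have the same type. In particular, advice under which every trajectory is viable has the same type as no advice.*

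*Proof.* In Lemmas 5 and 7, the informed agent opens the lock on a viable trajectory. Let the locks for one set pay at the next prefix that is promising for the other. This changes sizes and values by constant factors and adds a constant to the horizon. The bounds on $\xi$ still hold. So each set inherits the lower bounds of the other. ∎

The experiments of Neider et al. (2021) use advice that lists events which must eventually occur in order. If these events always remain reachable, such advice cannot change the type. It can still help on a particular task.

The classification also covers advice that may be incorrect.

**Corollary 2.** *Suppose that the machine is only known to be compatible with all but $t$ of the DFAs in $D$. Then Theorem 1 holds with the highest type among the subsets of $D$ of size $|D|-t$.*

*Proof.* The lower bound of every such subset applies. For the upper bound, redefine the cut as the longest prefix accepted by at least $|D|-t$ DFAs, and enlarge $\mathcal H$ accordingly. This cut determines the reward and always equals the cut for one of the subsets. So the sum of their envelopes is an envelope, with the sum of their errors. Apply Lemma 2. ∎

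## 5 Case Studies in Deciding the Type

We now assume that the transition probabilities are rational.

**Proposition 1.** *Type III can be recognized in time polynomial in the size of $\mathcal G$.*

*Proof.* The MECs can be computed in polynomial time (de Alfaro 1997). For each state and internal action, compare two label distributions: that of uniform internal moves, and that of this action followed by uniform internal moves. This is an equivalence test for labeled Markov chains, which takes polynomial time (Tzeng 1992).

A difference shows that the MEC is steerable. If there is no difference, induction on $|w|$ shows that all internal policies from a given state emit $w$ with the same probability. ∎

Kiefer and Tang (2020) study closely related comparisons of labeled MDPs.

### Case Study I: Labels Determine the State

Call $\mathcal M$ *label-deterministic* if the current state and the emitted label determine the next state, whatever the action. The product $\mathcal G$ inherits this property.

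An *edge* of a component $C$ is a triple $(y,\ell,y')$ with $y,y'\in C$ that has positive probability under some action. The edges of a MEC are those of its internal actions.

**Theorem 2.** *Let $\mathcal M$ be label-deterministic, and suppose that no MEC is steerable. If some component $C$ containing a MEC has an edge that is not an edge of $E_C$, then the type is II, and its lower bound holds for all sufficiently large $n$. Otherwise, the type is I and $N(n,\varepsilon)\le(n/\varepsilon)^{O(1)}$.*

*Proof.* Suppose that $C$ has such an edge. By the Perron–Frobenius theorem, the number of paths in $C$ grows at a strictly larger exponential rate than the number in $E_C$. Each word labels at most $g$ paths. So some word $w$ labels a path in $C$ and has $Q_C(w)=0$.

Therefore $\operatorname{sig}_C(h,h)\ge p_*^{|w|}$ for all $h\ge|w|$. The proof of Lemma 7 applies to every large $h$, and monotonicity extends its bound to all large $n$.

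Now suppose that $C$ and $E_C$ have the same edges. Deterministic policies attain $\operatorname{sig}_C$. Under such a policy, the labels determine the trajectory. An internal step has the same probability as it has under $Q_x$. A risky step within $C$ follows an edge that has probability at least $p_*$ under $Q_x$. Thus a word with at most $k$ risky moves satisfies
$$P_x^\pi(w)\le p_*^{-k}Q_C(w).$$

Take the largest $k$ with $p_*^{-k}\le K$. Only words with more than $k$ risky moves contribute positively to $\operatorname{sig}_C(h,K)$. By Lemma 1, $\operatorname{sig}_C(h,K)=O(K^{-c})$ for a constant $c>0$.

If this holds for all $C$, the type is I. Moreover, the threshold $n_0(\varepsilon)$ in the proof of Theorem 1 is then polynomial in $1/\varepsilon$. ∎

In the running example, adding the advice "at most one $b$" to "never $c$" gives type I. A small change of the environment does the same: if *wait* emits $b$ with probability $0.01$, then "never $c$" alone gives type I. The attainable promising sequences are $\{a,b\}^*$ both before and after this change. So counting them cannot determine the sample complexity.

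### Case Study II: States Hidden from the Machine

For general labelings, no algorithm can replace this graph test. A *probabilistic automaton* has an initial state, a set of final states, and a rational stochastic matrix for each letter of an alphabet $\Gamma$. Let $\phi(w)$ be its probability of accepting $w$. It is undecidable whether $\phi(w)>1/2$ for some $w$ (Paz 1971; Gimbert and Oualhadj 2010).

Given such an automaton, we build an environment that runs in rounds. Each round starts in the initial state $o$. There, the automaton is in its initial state and two flags, *key* and *decoy*, are up. The environment emits independent uniform labels from $\Gamma\cup\{\#,?\}$.

- A letter of $\Gamma$ advances the automaton.
- The label $\#$ lowers the key unless the automaton is in a final state. It also resets the automaton and, independently, lowers the decoy with probability $1/2$.
- After the label $?$, one more step ends the round.

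The actions are *wait* and *press*. The last step of a round normally returns to $o$, emitting *bell* if the decoy is up and *silence* otherwise. There is one exception, which we call an *effective press*: the agent presses in this step while the key is up and the decoy is down. With probability $1/3$, the environment then emits *bell* and returns to $o$. Otherwise, it emits $\dagger$ forever.

The advice is "never $\dagger$".

**Theorem 3.** *It is undecidable whether a given pair $(\mathcal M,D)$ has type I or type II. This holds even if no MEC is steerable and $D$ is a single DFA with two states.*

*Proof.* In the environment above, the live states form one component $C$ and one MEC. The risky moves are exactly the effective presses. All internal actions at a state behave identically, so the MEC is not steerable. We show that $C$ can signal if and only if some $\phi(w)$ exceeds $1/2$.

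*Suppose that $\phi\le1/2$ everywhere.* Start in $o$, fix a policy $\pi$, and condition on a label history that ends in $?$. Let the current round contain $j$ labels $\#$, preceded by the words $w_1,\dots,w_j$.

The decoy is up with probability $q=2^{-j}$. The key is up with probability $\prod_i\phi(w_i)\le q$. So an effective press has some probability $3\rho\le q$. The next label is *bell* with probability $q+\rho$ and *silence* with probability $1-q-3\rho$. Under $Q_o$, these probabilities are $q$ and $1-q$. Reading $0/0$ as 0, we have
$$\frac{(q+\rho)^2}{q}+\frac{(1-q-3\rho)^2}{1-q}\le(q+3\rho)+(1-q-3\rho)=1.$$

In all other steps, the two conditional distributions coincide. Induction over the tree of words gives, for every finite prefix-free $W$,
$$\sum_{w\in W}\frac{P_o^\pi(w)^2}{Q_o(w)}\le1.\tag{3}$$

For an arbitrary start $x$, let $u$ label a shortest path from $o$ to $x$. Let $\pi'$ attempt this path and then run $\pi$. We have $P_o^{\pi'}(uw)\ge p_*^gP_x^\pi(w)$ and $Q_o(uw)\le Q_C(w)$. The inequality $a-b\le a^2/(4b)$ gives
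$$P_x^\pi(w)-KQ_C(w)\le\frac{P_o^{\pi'}(uw)^2}{4p_*^{2g}K\,Q_o(uw)}.$$
By (3), $\operatorname{sig}_C(h,K)=O(1/K)$, so $C$ cannot signal.

*Suppose that $\varphi=\phi(w)>1/2$ for some $w$.* Fix $j$, and call a round *special* if it emits exactly $(w\#)^j?$ before its last step. This has probability $s_j=2^{-\Theta(j)}$. Put
$$R=\lceil1/(s_j\varphi^j)\rceil,\qquad h=10R(|\Gamma|+3).$$
Let $W$ contain the label sequences of at most $h$ steps and at most $R$ rounds that end with the first bell of a special round.

From $o$, let the agent press only in the first special round whose key is up. Such a round occurs among the first $R$ with probability at least $1-1/e$. It then ends with a bell with probability at least $1/3$. A round has expected length $|\Gamma|+3$, so $R$ rounds exceed $h$ steps with probability at most $1/10$. Hence $P_o^\pi(W)\ge1/10$.

Under internal moves from any state, each round, including an initial partial one, is special and ends with a bell with probability at most $s_j2^{-j}$. So
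$$Q_C(W)\le gRs_j2^{-j}\le2g(2\varphi)^{-j}.$$
Since $h=2^{\Theta(j)}$, we have $h^\delta Q_C(W)\to0$ as $j\to\infty$ for some $\delta>0$. Thus $C$ can signal. ∎

## 6 Conclusion

For every fixed environment and advice, we have classified how the number of episodes grows with the size of the unknown task. At fixed accuracy, advice makes this growth polynomial exactly when it leaves no steerable end component in which a reward remains possible. The degree is bounded independently of the accuracy exactly when the advice also prevents signaling.

Three questions remain open. We do not know whether the lower bound in type II always holds for all large $n$. Our constants can be exponential in $g$, so advice that grows with the task needs a finer analysis. Finally, the corresponding classification for running time is unknown.
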